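\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Csum}{{C_{sum}}}
\newcommand{\Gsym}{{G_{sym}}}
\newcommand{\Gpf}{{G_{PF}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Gain of Interference Cancellation for Fair Rate Allocation
in Gaussian Multiple Access and Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair points in the capacity regions of the Gaussian multiple access
channel (MAC) and broadcast channel (BC) are reached by cancelling
interference. We ask by what factor cancellation can raise the rates
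over linear processing with time sharing and power control, under
average power constraints. For any number of users and antennas, the
factor is shown to be at most $28+17\log(2+\Csum)$, where $\Csum$ is the
sum capacity in nats. Let $\rho$ bound the total received SNR of the MAC,
or the SNR of the best user of the BC. With $L$ antennas at the base
station and an unrestricted number of single-antenna users, the largest
possible factor is $\Theta(\log(2+L\log(1+\rho/L)))$, uniformly in $L$
and $\rho$. It is the same for the whole capacity region, for the
symmetric capacity, and for the geometric mean of the proportional fair
rates. In scalar channels, where the comparison is with orthogonal
access, it equals $\log\log\rho-\log\log\log\log\rho+O(1)$ as
$\rho\to\infty$. The general upper bound comes from a randomized
zero-forcing scheduler.
\end{abstract}

\section{Introduction}

There are two ways to serve many users on one Gaussian channel. The first
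is to cancel interference, by successive decoding in the uplink and by
superposition or dirty paper coding in the downlink. It achieves the
capacity region. The second is to separate the users in time, frequency
and space, and to treat whatever interference remains as noise. We call
this {\em linear processing}. It needs only linear filters and
single-user decoders that work independently of each other.

If the objective is the sum rate of a scalar channel, cancellation brings
nothing, because time division with power control is already optimal.
The case for cancellation in such a channel rests on {\em fairness}.
Shum and Sung~\cite{ShumSung06} locate the symmetric, max-min fair and
proportional fair points of the Gaussian MAC and BC; see
also~\cite{MMK06}. In their Nash bargaining solution, the rates of the
linear MMSE receiver are what the users fall back on if they do not
agree. This raises the question of how much the users can lose by
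falling back on linear processing, when they are still allowed to
schedule their transmissions.

That they lose something has long been known~\cite{BC74}. The loss has
been examined at low power~\cite{CTV04}, and in the presence of fairness
requirements~\cite{SESB13, CDDZ17}. For the sum rate with $L$ antennas
and $K$ users, Jindal and Goldsmith~\cite{JG05} bound the gain of dirty
paper coding over time division by $\min(L,K)$. Zero forcing has
asymptotically optimal sum rate for many users in Rayleigh
fading~\cite{YG06}, and its additive loss at high SNR is known when the
transmitter has enough antennas to serve all users at once~\cite{LJ07}.
For fair allocations on an arbitrary channel, time division shows that
the gain is at most $K$. We are not aware of an earlier determination of
the worst case in terms of SNR, even for scalar channels.

This paper finds the worst case within an absolute constant factor, for
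every SNR and every number of antennas. The answer is the logarithm of
the largest sum capacity that these parameters permit. For a fixed number
of antennas we find the leading constant at high SNR, and for scalar
channels we find the worst case up to an additive constant.

Section~\ref{sec:definitions} defines the channels and the gain, and
Section~\ref{sec:results} states the results. They are proved for the MAC
in Section~\ref{sec:MAC} and carried over to the BC in
Section~\ref{sec:BC}. The analysis of a channel with many antennas and a
large gain is deferred to the appendix.

\section{Fairness, Linear Processing and Gain}
\label{sec:definitions}

We write $\Omega=\{1,\ldots,K\}$ for the users and
$\vec{r}(S)=\sum_{i\in S}r_i$. Logarithms are natural, and $|\mat{A}|$ is
the determinant of a matrix $\mat{A}$. All channels are real, fixed and
known to all terminals. User $i$ has a unit-norm signature
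$\vec{s}_i\in\mathbb{R}^L$. The channel is {\em scalar} if $L=1$.

In the Gaussian MAC the receiver observes
\[
 \vec{Y}=\sum_{i=1}^K X_i\vec{s}_i+\vec{Z},
\]
where $\vec{Z}$ is standard Gaussian and $X_i$ has average power at most
$P_i$. Users with $P_i=0$ have rate zero and can be discarded. The
{\em SNR} of the MAC is $\vec{P}(\Omega)$. Let
\[
 \mat{A}(S):=\sum_{i\in S}P_i\vec{s}_i\vec{s}_i^T,\qquad
 g(S):=\frac12\log|\mat{I}+\mat{A}(S)|.
\]
The function $g$ is submodular, and the capacity region is the
polymatroid~\cite{TH98, VA99}
\[
 \mathcal{C}(\vec{P})=\{\vec{r}\in\mathbb{R}_+^K:\,
 \vec{r}(S)\leq g(S)\text{ for all }S\subseteq\Omega\}.
\]

When the powers are $\vec{p}$ and nothing is cancelled, user $i$ gets the
rate
\begin{equation}
 d_i(\vec{p}):=\max_{\vec{f}\neq\vec{0}}\frac12\log\Big(1+
 \frac{p_i(\vec{f}^T\vec{s}_i)^2}
 {\|\vec{f}\|^2+\sum_{j\neq i}p_j(\vec{f}^T\vec{s}_j)^2}\Big).
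 \label{eq:mmse}
\end{equation}
This equals $g(\Omega)-g(\Omega\setminus\{i\})$ evaluated at the powers
$\vec{p}$. The vector $\vec{d}(\vec{p})$ belongs to
$\mathcal{C}(\vec{p})$ and is the canonical disagreement point
of~\cite{ShumSung06}. A {\em schedule} is a random vector
$\vec{p}\in\mathbb{R}_+^K$ that takes finitely many values and satisfies
$\E\vec{p}\leq\vec{P}$. Probabilities stand for fractions of time. The
{\em linear region} $\mathcal{L}(\vec{P})$ is the closure of the set of
$\vec{r}\in\mathbb{R}_+^K$ such that $\vec{r}\leq\E\,\vec{d}(\vec{p})$ for
some schedule.

In the Gaussian BC user $i$ observes
\[
 Y_i=\vec{s}_i^T\vec{X}+Z_i,
\]
where $Z_i$ is Gaussian with variance $N_i>0$, and $\vec{X}$ has average
power at most $P_T$. The {\em SNR} of the BC is $P_T/\min_iN_i$. Under
linear processing, $\vec{X}$ is a sum of independent Gaussian signals, one
per user, each sent along a beamforming vector. Every receiver treats the
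other signals as noise. The beams and their powers may change from slot
to slot, subject to the average power $P_T$. The linear region is the
closure of the set of rate vectors so achieved.

\bigskip

For either channel, let $\mathcal{C}$ be the capacity region and
$\mathcal{L}\subseteq\mathcal{C}$ the linear region. The {\em gain} of
interference cancellation is
\[
 G:=\min\{t:\,\mathcal{C}\subseteq t\mathcal{L}\}.
\]
Thus linear processing can give all users at once a fraction $1/G$ of any
achievable allocation, such as the max-min fair one. For a nonzero weight
vector $\mu\in\mathbb{R}_+^K$, put
\[
 W(\mu):=\max_{\vec{r}\in\mathcal{C}}\mu\cdot\vec{r},\qquad
 V(\mu):=\max_{\vec{r}\in\mathcal{L}}\mu\cdot\vec{r}.
\]
Both regions are compact, convex and closed under lowering rates. Hence
\begin{equation}
 G=\max_\mu W(\mu)/V(\mu). \label{eq:weights}
\end{equation}
The {\em symmetric gain} and the {\em proportional fair (PF) gain} are
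\[
 \Gsym:=\frac{\max_{\vec{r}\in\mathcal{C}}\min_ir_i}
 {\max_{\vec{r}\in\mathcal{L}}\min_ir_i},\qquad
 \Gpf:=\frac{\max_{\vec{r}\in\mathcal{C}}(r_1\cdots r_K)^{1/K}}
 {\max_{\vec{r}\in\mathcal{L}}(r_1\cdots r_K)^{1/K}}.
\]
The first is the ratio of the symmetric capacities of the two regions.
The second compares their PF points by the geometric mean, which is the
quantity that proportional fairness maximizes. Both lie between $1$
and~$G$.

\section{The Value of Cancellation}
\label{sec:results}

The first theorem applies to each individual channel. The numbers of
users and antennas do not appear in it.

\begin{theorem}
Every Gaussian MAC or BC with sum capacity $\Csum$ satisfies
\[
 G\leq 28+17\log(2+\Csum).
\]
\label{thm:upper}
\end{theorem}

Let $G^*_{MAC}(L,\rho)$ and $G^*_{BC}(L,\rho)$ be the suprema of $G$ over
all MACs and over all BCs of dimension $L$ and SNR at most $\rho$, with
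any number of users. We write $G^*$ in statements that hold for both.
The sum capacity of such a channel is at most
$\frac L2\log(1+\rho/L)$. The next theorem says that the resulting bound
has the right order everywhere, and that fair allocations are as
demanding as any.

\begin{theorem}
The supremum $G^*(L,\rho)$ does not change if $G$ is replaced by $\Gsym$
or by $\Gpf$. There are absolute constants $c_1,c_2>0$ such that, for all
$L\geq1$ and $\rho>0$,
\[
 c_1\leq\frac{G^*(L,\rho)}{\log\big(2+L\log(1+\rho/L)\big)}\leq c_2 .
\]
\label{thm:order}
\end{theorem}

\begin{theorem}
As $\rho\to\infty$,
\[
 G^*(1,\rho)=\log\log\rho-\log\log\log\log\rho+O(1).
\]
For each fixed $L$, we have
$G^*(L,\rho)=\log\log\rho+O(\log\log\log\rho)$, where the implied
constant depends on $L$.
\label{thm:sharp}
\end{theorem}

Table~\ref{table:summary} compares these results with the gain in sum
rate. With many antennas, the worst case under fairness is exponentially
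larger than the worst case for the sum rate.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
 & Symmetric, PF and whole region & Sum rate\\
\hline\hline
$L=1$ & $\log\log\rho-\log\log\log\log\rho+O(1)$ & $1$\\
\hline
$L$ fixed & $(1+o(1))\log\log\rho$ & at most $L$ \cite{JG05}\\
\hline
$L\geq\rho$ & $\Theta(\log\rho)$ & at most $\log\log\rho+4$\\
\hline
\end{tabular}
\end{center}
\caption{Largest gain in the Gaussian MAC and BC as $\rho\to\infty$. The
last entry of the sum rate column is Corollary~\ref{cor:sum}.}
\label{table:summary}
\end{table}

\section{Multiple-Access Channels}
\label{sec:MAC}

\subsection{Symmetric and Proportional Fair Rate Allocation}

We first show that a large gain anywhere in the capacity region can be
moved to a fair point, by splitting users.

\begin{lemma}
Given a MAC with gain $G$ and $\epsilon>0$, there is a MAC with the same
dimension and SNR that has $\Gsym>G-\epsilon$, and another that has
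$\Gpf>G-\epsilon$.
\label{lemma:split}
\end{lemma}

\begin{proof}
By \eqref{eq:weights} and continuity, there are $\mu$ and
$\vec{r}^*\in\mathcal{C}$, both with positive rational components, such
that $\mu\cdot\vec{r}^*>(G-\epsilon)V(\mu)$. Replace user $i$ by $n_i$
copies with signature $\vec{s}_i$ and power $P_i/n_i$.

The new capacity region contains the vector that gives $r_i^*/n_i$ to
each copy of user $i$. To check the constraint for a set with $k_i$
copies of user $i$, let $S\subseteq\Omega$ be a random set that contains
$i$ with probability $k_i/n_i$. Concavity of the log-determinant yields
\[
 \sum_i\frac{k_i}{n_i}r_i^*=\E\,\vec{r}^*(S)\leq\E\,g(S)\leq
 \frac12\log\Big|\mat{I}+\sum_i\frac{k_i}{n_i}P_i
 \vec{s}_i\vec{s}_i^T\Big|.
\]
By submodularity, the rates \eqref{eq:mmse} of the copies of a user add
up to at most the rate of a single user who holds their total power. So
if every copy of user $i$ has weight $\mu_i$, the weighted sum rate over
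the new linear region is at most $V(\mu)$.

Take $n_i=nr_i^*$, where $n$ is chosen to make these numbers integers.
The common rate $1/n$ is then achievable. A common rate $x$ in the linear
region satisfies $xn\,\mu\cdot\vec{r}^*\leq V(\mu)$. Therefore
$\Gsym\geq\mu\cdot\vec{r}^*/V(\mu)$.

Next take $n_i=n\mu_ir_i^*$, again with a suitable $n$. There are now
$n\,\mu\cdot\vec{r}^*$ users, and the copies of user $i$ can achieve
$1/(n\mu_i)$ each. Divide any point of the linear region by this
allocation, component by component. The ratios add up to at most
$nV(\mu)$. By the AM-GM inequality their geometric mean is at most
$V(\mu)/(\mu\cdot\vec{r}^*)$, and so
$\Gpf\geq\mu\cdot\vec{r}^*/V(\mu)$.
\end{proof}

\subsection{Algorithm}

To bound the gain we need good schedules. Their building block is a
random set of users, drawn with probability proportional to the squared
volume spanned by their scaled signal vectors. This is a determinantal
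point process~\cite{KT12}. Such processes have been proposed for link
scheduling in~\cite{BBK20}, and the computation of inverse distances
below is of the kind used for volume sampling in~\cite{DRVW06, AB13}.

For a positive semidefinite matrix $\mat{B}$ and $\lambda>0$, let
\[
 n(\mat{B},\lambda):=\tr\mat{B}(\mat{B}+\lambda\mat{I})^{-1}.
\]
By considering one eigenvalue at a time, we see that
\begin{equation}
 \log|\mat{I}+\mat{B}|=\int_1^\infty n(\mat{B},\lambda)
 \frac{d\lambda}{\lambda},\qquad
 n(\mat{B},1)\leq\log|\mat{I}+\mat{B}|.
 \label{eq:logdet}
\end{equation}

\begin{lemma}
Let $(\vec{v}_i)$ be a finite family of vectors with Gram matrix
$\Gamma$, and let $\lambda>0$. Draw a set $T$ of indices with probability
\[
 \Pr(T)=\frac{\det(\Gamma_T/\lambda)}{\det(\mat{I}+\Gamma/\lambda)},
\]
where $\Gamma_T$ is the principal submatrix indexed by $T$. Let
$q_i=\Pr(i\in T)$. For $i\in T$, let $\Delta_i$ be the squared distance
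from $\vec{v}_i$ to the span of the other vectors in $T$. Then
$\sum_iq_i=n(\sum_i\vec{v}_i\vec{v}_i^T,\lambda)$, and whenever $q_i>0$,
\[
 \E\big[\log(1+\Delta_i/q_i)\,\big|\,i\in T\big]\geq\log(1+\lambda).
\]
\label{lemma:dpp}
\end{lemma}

\begin{proof}
The identity $\det(\mat{I}+z\Gamma)=\sum_Tz^{|T|}\det\Gamma_T$ shows that
the probabilities add up to one. Its logarithmic derivative at
$z=1/\lambda$ gives the stated value of $\E|T|=\sum_iq_i$.

If $\Pr(T)>0$ and $i\in T$, then
\[
 \Delta_i=\frac{\det\Gamma_T}{\det\Gamma_{T\setminus\{i\}}}
 =\frac{\lambda\Pr(T)}{\Pr(T\setminus\{i\})}.
\]
It follows that
\[
 \E\big[q_i/\Delta_i\,\big|\,i\in T\big]\leq
 \frac1\lambda\sum_{T\ni i}\Pr(T\setminus\{i\})\leq\frac1\lambda .
\]
The function $x\mapsto\log(1+1/x)$ is convex and decreasing, so Jensen's
inequality completes the proof.
\end{proof}

Users of very different strengths must be served together. Let
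$\Omega_1,\ldots,\Omega_J$ be disjoint groups of users. A user in
$\Omega_k$ will null the other active users of
$\Omega_1,\ldots,\Omega_k$, and treat the later groups as noise. Define
\[
 \mat{M}_k:=\mat{I}+\sum_{l>k}\mat{A}(\Omega_l),\qquad
 \mat{B}_k:=\mat{M}_k^{-1/2}\mat{A}(\Omega_k)\mat{M}_k^{-1/2}.
\]

\paragraph{Layered scheduler} The active sets $T_k\subseteq\Omega_k$ are
drawn in the order $k=1,\ldots,J$. Given $T_1,\ldots,T_{k-1}$, let
$\Pi_k$ be the projection onto the orthogonal complement of the vectors
$\mat{M}_k^{-1/2}\vec{s}_j$ with $j\in T_1\cup\cdots\cup T_{k-1}$. Put
\[
 \vec{v}_i:=\sqrt{P_i}\,\Pi_k\mat{M}_k^{-1/2}\vec{s}_i
 \quad\text{for } i\in\Omega_k,
\]
so that $\sum_{i\in\Omega_k}\vec{v}_i\vec{v}_i^T=\Pi_k\mat{B}_k\Pi_k$.
The group either stays silent, or follows one of two rules.
\begin{itemize}
\item Rule A with parameter $\lambda_k$: draw $T_k$ from the vectors
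$\vec{v}_i$ as in Lemma~\ref{lemma:dpp}.
\item Rule B: draw one user, with probability proportional to
$\|\vec{v}_i\|^2$. If all the $\vec{v}_i$ vanish, draw nobody.
\end{itemize}
A user $i\in T_k$ transmits with power $P_i/q_i$, where $q_i$ is the
probability that $i\in T_k$ given $T_1,\ldots,T_{k-1}$. All users who are
not drawn are silent.

\begin{proposition}
The layered scheduler produces a schedule, with the following properties.
\begin{enumerate}
\item If group $k$ follows Rule A, then
$\E|T_k|\leq n(\mat{B}_k,\lambda_k)$, and the sum rate of the group is at
least
\[
 \frac12\Big(n(\mat{B}_k,\lambda_k)-\sum_{l<k}\E|T_l|\Big)
 \log(1+\lambda_k).
\]
\item If all groups follow Rule B, the sum rate of group $k\leq L$ is at
least $\frac12\log(1+\beta)$, where $\beta$ is the $k$th largest
eigenvalue of $\mat{B}_k$.
\end{enumerate}
\label{prop:scheduler}
\end{proposition}

\begin{proof}
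For $j\in\Omega_l$, the mean of $p_j$ given $T_1,\ldots,T_{l-1}$ is at
most $P_j$. In particular, the power constraints hold.

Condition on $T_1,\ldots,T_k$, and let $i\in T_k$. Take the component of
$\vec{v}_i$ orthogonal to the other $\vec{v}_j$ with $j\in T_k$. It is
nonzero under both rules. Write it as $\sqrt{\Delta_i}\,\vec{w}$ with
$\|\vec{w}\|=1$, and use the filter $\vec{f}=\mat{M}_k^{-1/2}\vec{w}$ in
\eqref{eq:mmse}. Since $\Pi_k\vec{w}=\vec{w}$, the filter nulls every
other user in $T_1\cup\cdots\cup T_k$, and the signal power at its output
is $\Delta_i/q_i$. The power of the noise plus the later groups has
conditional mean at most $\vec{f}^T\mat{M}_k\vec{f}=1$. The rate is a
convex decreasing function of this power, so
\[
 \E[d_i(\vec{p})\mid T_1,\ldots,T_k]\geq\frac12\log(1+\Delta_i/q_i).
\]

Under Rule A, Lemma~\ref{lemma:dpp} now shows that the sum rate of the
group is at least $\frac12\E|T_k|\log(1+\lambda_k)$. It also shows that
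the mean of $|T_k|$ given the earlier sets is
$n(\Pi_k\mat{B}_k\Pi_k,\lambda_k)$. The kernel of $\Pi_k$ has dimension at
most $t=\sum_{l<k}|T_l|$, and $x/(x+\lambda_k)$ is increasing in $x$ with
values in $[0,1]$. By Cauchy's interlacing theorem,
\[
 n(\mat{B}_k,\lambda_k)-t\leq n(\Pi_k\mat{B}_k\Pi_k,\lambda_k)
 \leq n(\mat{B}_k,\lambda_k).
\]
Taking expectations proves the first part.

Under Rule B, $\Delta_i/q_i=\tr(\Pi_k\mat{B}_k\Pi_k)$ for whichever user is
drawn. The kernel of $\Pi_k$ has dimension at most $k-1$, so interlacing
shows that this trace is at least $\beta$.
\end{proof}

A single group is enough to bound the gain in sum rate.

\begin{corollary}
If the SNR is at most $\rho$, where $\rho\geq e$, then $\Csum$ is at most
$\log\log\rho+4$ times the largest sum rate in the linear region.
\label{cor:sum}
\end{corollary}

\begin{proof}
Let $V$ be that largest sum rate and
$n(\lambda)=n(\mat{A}(\Omega),\lambda)$. Rule A gives
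$n(\lambda)\leq2V/\log(1+\lambda)$ for all $\lambda$. The eigenvalues of
$\mat{A}(\Omega)$ are at most $\rho$, so
$n(\lambda)\leq2\rho\,n(\rho)/\lambda$. By \eqref{eq:logdet},
\[
 \Csum\leq V\int_1^\rho\frac{d\lambda}{\lambda\log(1+\lambda)}+n(\rho)
 \leq V\Big(\frac1{\log2}+\log\log\rho+2\Big). \qedhere
\]
\end{proof}

\subsection{Upper Bounds on the Gain}
\label{sec:upper}

Fix a weight vector $\mu$, scaled so that $V(\mu)=1$. By
\eqref{eq:weights}, our task is to bound $W=W(\mu)$. Let $\kappa$ be any
number with $\kappa\geq2+\Csum$, and define
\[
 \Omega(m):=\{i:\,\mu_i>m\},\qquad F(m):=g(\Omega(m)).
\]
The next lemma shows that only the weights between $1/\kappa$ and $3$
matter.

\begin{lemma}
For all $m>0$,
\begin{equation}
 m\log\big(1+\vec{P}(\Omega(m))\big)\leq2. \label{eq:tdma}
\end{equation}
At any $\vec{r}\in\mathcal{C}$, the users with $\mu_i\leq1/\kappa$ or
$\mu_i>3$ contribute at most $3$ to $\mu\cdot\vec{r}$. Moreover,
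\begin{equation}
 W\leq3+\int_{1/\kappa}^3F(m)\,dm. \label{eq:window}
\end{equation}
\label{lemma:window}
\end{lemma}

\begin{proof}
Let the users of $\Omega(m)$ transmit one at a time, for durations
proportional to their powers. Their sum rate is
$\frac12\log(1+\vec{P}(\Omega(m)))$, which proves \eqref{eq:tdma}.

In particular $x:=\vec{P}(\Omega(3))\leq e^{2/3}-1<1$. If the users of
$\Omega(3)$ transmit together with powers $P_i$, the filter
$\vec{f}=\vec{s}_i$ gives user $i$ a rate of at least
\[
 \frac12\log\frac{1+x}{1+x-P_i}\geq\frac{P_i}{2(1+x)}\geq\frac{P_i}4 .
\]
Hence $\sum_{i\in\Omega(3)}\mu_iP_i\leq4$. As $r_i\leq P_i/2$ in
$\mathcal{C}$, these users contribute at most $2$. Those with
$\mu_i\leq1/\kappa$ contribute at most $\Csum/\kappa\leq1$.

Finally,
$\mu\cdot\vec{r}=\int_0^\infty\vec{r}(\Omega(m))\,dm\leq\int_0^\infty
F(m)\,dm$. The integral over $(0,1/\kappa)$ is at most $1$. Because
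$F(m)\leq\vec{P}(\Omega(m))/2$, the integral over $(3,\infty)$ is at
most~$2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for the MAC]
Let $\kappa=2+\Csum$ and $J=\lceil\log_2(3\kappa)\rceil$. For
$k=1,\ldots,J$, put
\[
 m_k:=2^{k-1}/\kappa,\qquad\Omega_k:=\{i:\,m_k<\mu_i\leq2m_k\}.
\]
For these groups, $g(\Omega_k\cup\cdots\cup\Omega_J)=\frac12\sum_{l\geq k}
\log|\mat{I}+\mat{B}_l|$. Round each weight in $\Omega_k$ up to $2m_k$ and
sum by parts. Together with Lemma~\ref{lemma:window}, this gives
\[
 W\leq3+\sum_{k=1}^Jm_k\log|\mat{I}+\mat{B}_k|.
\]
For $0<x<n(\mat{B}_k,1)$, let $u_k(x)>0$ be the solution $u$ of
$n(\mat{B}_k,e^u)=x$. For all other $x>0$, let $u_k(x)=0$. By
\eqref{eq:logdet}, $u_k$ vanishes beyond $2\kappa$, and its integral is
$\log|\mat{I}+\mat{B}_k|$. Therefore
\begin{equation}
 W\leq3+\sum_{k=1}^Jm_k\int_0^{2\kappa}u_k(x)\,dx. \label{eq:W}
\end{equation}

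Consider first $x\leq1$. Let $b=\tr\mat{B}_k$, which is at most
$\vec{P}(\Omega(m_k))$. From $n(\mat{B}_k,\lambda)\leq b/\lambda$ we get
$u_k(x)\leq\max\{0,\log(b/x)\}$. The integral of the right side over
$(0,1)$ is $b$ if $b\leq1$, and $1+\log b$ otherwise. In both cases it is
at most $2\log(1+b)$. By \eqref{eq:tdma},
\begin{equation}
 m_k\int_0^1u_k(x)\,dx\leq4. \label{eq:small}
\end{equation}

For the remaining range, take $\theta>0$ and put $x_k=3^k\theta$. Run the
layered scheduler. Group $k$ follows Rule A with
$\log\lambda_k=u_k(x_k)$ if this number is positive, and is silent
otherwise. Then $\E|T_l|\leq x_l$ for all $l$, and
$\sum_{l<k}x_l\leq x_k/2$. By Proposition~\ref{prop:scheduler}, group $k$
has sum rate at least $x_ku_k(x_k)/4$. Since $V(\mu)=1$,
\[
 \sum_{k=1}^Jm_k\,3^k\theta\,u_k(3^k\theta)\leq4
 \quad\text{for all }\theta>0.
\]
Integrate against $d\theta/\theta$ over $[3^{-J},2\kappa]$. The range of
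each $x_k$ contains $[1,2\kappa]$, so
\begin{equation}
 \sum_{k=1}^Jm_k\int_1^{2\kappa}u_k(x)\,dx\leq4\log(2\kappa\,3^J).
 \label{eq:large}
\end{equation}
Substituting \eqref{eq:small} and \eqref{eq:large} in \eqref{eq:W}, and
using $J\leq\log_2(6\kappa)$, we obtain
\[
 W\leq3+4(1+\log3)J+4\log(2\kappa)\leq28+17\log\kappa. \qedhere
\]
\end{proof}

When $L$ is fixed, Rule B gives the leading constant.

\begin{proposition}
Let $D=\log(3\kappa)$. In dimension $L$,
\[
 G\leq3+\Big(1+\frac{L-1}D\Big)\big(D+(L-1)\log D\big).
\]
\label{prop:fixed}
\end{proposition}

\begin{proof}
Write $F=F_1+\cdots+F_L$, where $e^{2F_k(m)}$ is the $k$th largest
eigenvalue of $\mat{I}+\mat{A}(\Omega(m))$. By \eqref{eq:tdma},
$mF_1(m)\leq1$.

Note that $D>1$. Given $\theta>0$, put $m_k=\theta D^{k-1}$. Apply Rule B
to the groups $\Omega_k=\Omega(m_k)\setminus\Omega(m_{k+1})$ for $k<L$,
and $\Omega_L=\Omega(m_L)$. We have
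\[
 \mat{I}+\mat{B}_k=\mat{M}_k^{-1/2}
 \big(\mat{I}+\mat{A}(\Omega(m_k))\big)\mat{M}_k^{-1/2}.
\]
The $k$th largest eigenvalue of this matrix is at least
$e^{2F_k(m_k)}/\|\mat{M}_k\|$. Here $\mat{M}_L=\mat{I}$, and
$\|\mat{M}_k\|=e^{2F_1(m_{k+1})}$ for $k<L$. By
Proposition~\ref{prop:scheduler},
\[
 \sum_{k=1}^Lm_kF_k(m_k)\leq V(\mu)+\sum_{k=1}^{L-1}m_kF_1(m_{k+1})
 \leq1+\frac{L-1}D .
\]
Integrate against $d\theta/\theta$ over $[D^{1-L}/\kappa,3]$. This
interval has measure $D+(L-1)\log D$. The range of each $m_k$ contains
$[1/\kappa,3]$, so the integral of the left side is at least
$\int_{1/\kappa}^3F(m)\,dm$. The claim follows from \eqref{eq:window}.
\end{proof}

{\em Remark:} In the MAC it matters that the power constraints are on the
average. Take $K$ users of unit power in a scalar channel, and forbid
$p_i>1$. Then $d_i(\vec{p})\leq p_i/(2\vec{p}(\Omega))$ in every slot that
is used, so the linear sum rate is at most $1/2$, whereas
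$\Csum=\frac12\log(1+K)$.

\subsection{Scalar Channels}

Let
\[
 \psi(t,p):=\frac t2\log\Big(1+\frac pt\Big),\qquad\psi(0,p):=0.
\]
This is the rate of a user with average power $p$ who has the channel
alone for a fraction $t$ of the time. The function $\psi$ is concave, and
nondecreasing in each variable. For $0\leq p\leq c$ and $c>0$, we have
\begin{equation}
 \frac12\log\frac{1+c}{1+c-p}\leq\frac p{2c}\log(1+c)=\psi(p/c,p),
 \label{eq:tin}
\end{equation}
because the left side is convex in $p$ and equality holds at $p=0$ and
$p=c$. Apply this with $c=\vec{p}(\Omega)$ and take expectations. We find
that the linear region of a scalar MAC is the region of orthogonal
access,
\begin{equation}
 \mathcal{L}(\vec{P})=\Big\{\vec{r}\in\mathbb{R}_+^K:\,
 r_i\leq\psi(\tau_i,P_i)\text{ for some }\tau_i\geq0,\
 \sum_i\tau_i\leq1\Big\}.
 \label{eq:orthogonal}
\end{equation}

\begin{lemma}
Let $x\geq1$. If $\psi(\tau_j,e^j)\geq1/(2x)$ for $j=1,\ldots,J$, then
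\[
 x\sum_{j=1}^J\tau_j\geq\log J-\log(1+\log x)-6.
\]
\label{lemma:harmonic}
\end{lemma}

\begin{proof}
Fix $j$, and put $y=1/(x\tau_j)$ and $a=j+\log x\geq1$. The hypothesis
reads $(e^y-1)/y\leq e^a$. Since $(e^y-1)/y\geq e^y/(1+y)$ and
$\log(1+y)\leq\sqrt y$, we get $y-\sqrt y\leq a$. This implies
$\sqrt y\leq2\sqrt a$, and hence $y\leq a+2\sqrt a$. Consequently
\[
 x\tau_j\geq\frac1a-\frac2{a^{3/2}}\geq\frac1{j+\log x}-\frac2{j^{3/2}}.
\]
Sum over $j$, compare the first sum with an integral, and use
$\sum_jj^{-3/2}<3$.
\end{proof}

\paragraph{Example 1} Consider $J\geq3$ users in a scalar MAC, with
powers $P_j=e^j-e^{j-1}$. The SNR is less than $e^J$. As
$1+P_1+\cdots+P_j=e^j$, successive decoding from user $J$ down to user
$1$ gives everybody the rate $1/2$. The common rate $1/(2G)$ is thus in
the linear region. By \eqref{eq:orthogonal} and
Lemma~\ref{lemma:harmonic}, $G\geq\log J-\log(1+\log G)-6$. Whether or not
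$G\leq\log J$, it follows that
\begin{equation}
 G\geq\log J-\log(1+\log\log J)-6. \label{eq:example1}
\end{equation}

Up to an additive constant, no scalar channel is worse.

\begin{proposition}
As $\rho\to\infty$,
$G^*_{MAC}(1,\rho)=\log\log\rho-\log\log\log\log\rho+O(1)$.
\label{prop:scalar}
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:example1} with $J=\lfloor\log\rho\rfloor$.

For the upper bound, use the notation of Section~\ref{sec:upper} with
$\kappa=2+\frac12\log(1+\rho)$, and let $\Lambda=\log\kappa$. Let
$\Phi(\tau)$ be the maximum of $\sum_i\mu_i\psi(\tau_i,P_i)$ subject to
$\sum_i\tau_i\leq\tau$. This function is concave and nondecreasing, with
$\Phi(0)=0$ and $\Phi(1)=1$. A supporting line at $\tau=1$ therefore has
the form $\delta+(1-\delta)\tau$, with $0\leq\delta\leq1$. Write
$a(m)=\vec{P}(\Omega(m))$. Sharing the time $\tau$ among $\Omega(m)$ in
proportion to the powers, we get
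\[
 m\,\psi(\tau,a(m))\leq\Phi(\tau)\leq\delta+(1-\delta)\tau
 \quad\text{for all }m,\tau>0.
\]
Here $\delta>0$, since $\psi(\tau,a)/\tau\to\infty$ as $\tau\to0$ when
$a>0$. The choices $\tau=2$ and $\tau=\delta$ give respectively
\[
 F(m)\leq\frac{\log2}2+\frac{1-\delta/2}m,\qquad
 a(m)\leq\delta e^{4/m}.
\]

If $\delta\geq\Lambda^{-1/2}$, the first bound and \eqref{eq:window} yield
$W\leq\Lambda-\sqrt\Lambda/2+O(1)$. If $\delta<\Lambda^{-1/2}$, the second
bound shows that $a(m)\leq1$, and so $F(m)\leq\frac12\log2$, for
$m\geq8/\log\Lambda$. Using the first bound for smaller $m$, we obtain
\[
 W\leq\int_{1/\kappa}^{8/\log\Lambda}\frac{dm}m+O(1).
\]
In both cases $W\leq\Lambda-\log\log\Lambda+O(1)$. It remains to note that
$\Lambda=\log\log\rho+O(1)$.
\end{proof}

\subsection{Vector Channels}

A scalar channel needs an SNR that is doubly exponential in the gain.
With enough dimensions, a single exponential suffices.

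\begin{proposition}
For every sufficiently large integer $J$, there is a MAC of dimension at
most $e^{6J}$ and SNR at most $e^{30J}$ for which $\Gsym\geq J/6$.
\label{prop:tree}
\end{proposition}

The channel has a copy of Example 1 at each node of a tree of depth about
$J/\log J$. Successive decoding separates the copies completely. Under
linear processing, however, a set of active siblings of moderate size
jams all their ancestors. The levels must then take turns, and the gain
$\log J$ of Example 1 is multiplied by the depth. The details are in the
Appendix.

\begin{proof}[Proof of Theorems~\ref{thm:order} and~\ref{thm:sharp} for
the MAC]
The three suprema agree by Lemma~\ref{lemma:split}. The upper bound in
Theorem~\ref{thm:order} follows from Theorem~\ref{thm:upper} and
$\Csum\leq\frac L2\log(1+\rho/L)$.

Padding the signatures with zeros changes neither region, so $G^*_{MAC}$
is nondecreasing in $L$. It is also at least $1$. By
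Propositions~\ref{prop:scalar} and~\ref{prop:tree}, there is an absolute
constant $c>0$ such that for all $L$ and $\rho$,
\[
 G^*_{MAC}(L,\rho)\geq c\max\big\{\log(2+\log(1+\rho)),\
 \log(2+\min(L,\rho))\big\}.
\]
The quantity $L\log(1+\rho/L)$ is at most $\rho$, and also at most
$L\log(1+\rho)$. Hence $\log(2+L\log(1+\rho/L))$ does not exceed the sum
of the two terms in the maximum. This proves Theorem~\ref{thm:order}.

The first claim of Theorem~\ref{thm:sharp} is
Proposition~\ref{prop:scalar}, which also gives the lower bound in the
second claim. The upper bound is Proposition~\ref{prop:fixed} with
$\kappa=2+\frac L2\log(1+\rho/L)$.
\end{proof}

\section{Broadcast Channels}
\label{sec:BC}

\subsection{Duality}

We associate with a BC the MACs that have the same signatures and whose
power vectors lie in
\[
 \mathcal{D}:=\Big\{\vec{P}\in\mathbb{R}_+^K:\,
 \sum_iN_iP_i\leq P_T\Big\}.
\]
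Two known results are needed. First, the capacity region of the BC is the
dirty paper region~\cite{WSS06}, which equals
$\bigcup_{\vec{P}\in\mathcal{D}}\mathcal{C}(\vec{P})$~\cite{VJG03, VT03}.
Second, a vector of SINR targets can be met by beamforming in the BC with
total power at most $x$ if and only if it can be met by linear filters in
the MAC with powers satisfying $\sum_iN_ip_i\leq x$~\cite{VT03}. By
applying the second result in each slot, we see that the linear region
of the BC is the closure of
$\bigcup_{\vec{P}\in\mathcal{D}}\mathcal{L}(\vec{P})$.

The sum capacity and the SNR of each associated MAC are at most those of
the BC. Theorem~\ref{thm:upper} and Corollary~\ref{cor:sum} therefore hold
for the BC, and
\begin{equation}
 G^*_{BC}(L,\rho)\leq G^*_{MAC}(L,\rho). \label{eq:BCupper}
\end{equation}
For $L=1$, it follows from \eqref{eq:orthogonal} that $G$ is the gain of
superposition coding over time or frequency division with power control.

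{\em Remark:} If the BC must respect the power limit $P_T$ in every slot,
its linear region shrinks by a factor of at most $2$. Indeed, a slot of
power $xP_T$ with $x>1$ can be replaced by one of power $P_T$ that is $x$
times as long. No user receives less data, and the total duration at most
doubles.

\subsection{Symmetric and Proportional Fair Rate Allocation}

Lower bounds do not transfer directly, because the transmitter of a BC
can move power from one user to another. We choose the noise powers so
that this freedom is of little use to linear processing.

\begin{lemma}
For $0<\eta<1$, we have
$G^*_{BC}(L,\rho/\eta)\geq(1-\eta)\,G^*_{MAC}(L,\rho)$.
\label{lemma:transfer}
\end{lemma}

\begin{proof}
Take a MAC with positive powers $\vec{P}$, SNR at most $\rho$ and gain
$G$, and let $\mu$ attain the maximum in \eqref{eq:weights}. Let
$U(\vec{Q})$ be the maximum of $\mu\cdot\vec{r}$ over
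$\mathcal{L}(\vec{Q})$. The function $U$ is finite and nondecreasing, and
it is concave by time sharing. So there is $\nu\in\mathbb{R}_+^K$ with
\[
 U(\vec{Q})\leq U(\vec{P})+\nu\cdot(\vec{Q}-\vec{P})
 \quad\text{for all }\vec{Q}\in\mathbb{R}_+^K.
\]
Taking $\vec{Q}=\vec{0}$ gives $\nu\cdot\vec{P}\leq U(\vec{P})$. Also
$\nu\cdot\vec{P}>0$, because $U(t\vec{P})\to\infty$ as $t\to\infty$.

Consider the BC with the same signatures, $P_T=1$, and
\[
 N_i:=(1-\eta)\frac{\nu_i}{\nu\cdot\vec{P}}+\frac\eta\rho .
\]
Its SNR is at most $\rho/\eta$. Since $\vec{P}\in\mathcal{D}$, its capacity
region has a point of weighted sum rate $G\,U(\vec{P})$. Every
$\vec{Q}\in\mathcal{D}$ satisfies
$\nu\cdot\vec{Q}\leq\nu\cdot\vec{P}/(1-\eta)$, and hence
\[
 U(\vec{Q})\leq U(\vec{P})+\frac\eta{1-\eta}\,\nu\cdot\vec{P}
 \leq\frac{U(\vec{P})}{1-\eta}.
\]
The gain of the BC is thus at least $(1-\eta)G$.
\end{proof}

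\begin{proof}[Proof of Theorems~\ref{thm:order} and~\ref{thm:sharp} for
the BC]
The upper bounds follow from \eqref{eq:BCupper}. With $\eta=1/2$,
Lemma~\ref{lemma:transfer} gives
$G^*_{BC}(L,\rho)\geq\frac12G^*_{MAC}(L,\rho/2)$. Halving $\rho$ reduces
$\log(2+L\log(1+\rho/L))$ by a factor of at most $2$, so the lower bound
in Theorem~\ref{thm:order} holds. With $\eta=\rho^{-1/2}$ we get
\[
 G^*_{BC}(L,\rho)\geq(1-\rho^{-1/2})\,G^*_{MAC}(L,\sqrt\rho),
\]
and the lower bounds in Theorem~\ref{thm:sharp} follow.

It remains to prove Lemma~\ref{lemma:split} for the BC. Choose $\mu$ and
$\vec{r}^*$ as in that lemma, and replace user $i$ by $n_i$ users with
signature $\vec{s}_i$ and noise power $N_i$. The SNR is unchanged.
Splitting or merging the powers of the copies in an associated MAC
preserves $\sum_iN_iP_i$. Hence, as before, the rates $r_i^*/n_i$ are
achievable, and the weighted sum rate over the new linear region is at
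most $V(\mu)$. The same two choices of $n_i$ finish the proof.
\end{proof}

\section{Conclusion}

Under average power constraints, linear processing with time sharing
achieves the whole capacity region of a Gaussian MAC or BC within a
factor that is logarithmic in the sum capacity. In the worst case over
channels of given dimension and SNR, with no limit on the number of
users, this order is attained under symmetric and under proportional
fairness. The worst-case gain grows like $\log\log\rho$ when the
dimension is fixed, and like $\log\rho$ when it is unrestricted. We have
not optimized the constants in Theorems~\ref{thm:upper}
and~\ref{thm:order}, and the leading constant for unrestricted dimension
remains open.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Throughout the proof $J$ is large. Put
\[
 H:=\lfloor J/\log J\rfloor,\qquad D:=J^5,\qquad Q:=e^{6J},
\]
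so that $D^H\leq e^{5J}$.

{\em The channel.} Take the complete $D$-ary tree of depth $H$ and discard
the root. The remaining nodes lie on levels $1,\ldots,H$, and there are at
most $2D^H\leq e^{6J}$ of them. A {\em family} is a set of $D$ siblings.
Label the members $v$ of each family with distinct integers
$t_v\in\{1,\ldots,D\}$. The signal space has one standard basis vector
$\vec{e}_v$ for each node. If $v$ is on level $k$, and $v_l$ is its
ancestor on level $l$, define
\[
 \vec{h}_v:=\vec{e}_v+Q\sum_{l=1}^{k-1}t_v^{\,l}\,\vec{e}_{v_l}.
\]
Then $\|\vec{h}_v\|^2\leq HQ^2D^{2H}\leq e^{23J}$. At each node $v$ there
are $J$ users. User $(v,j)$ sends $X_{v,j}\vec{h}_v$, where $X_{v,j}$ has
average power at most $e^j-e^{j-1}$. After the signatures are normalized,
the SNR is at most $e^{6J}e^{23J}e^J=e^{30J}$.

Decode the levels in the order $H,H-1,\ldots,1$. Once the deeper levels
have been cancelled, coordinate $v$ carries only the users at $v$ and
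unit noise. This is Example 1, so the common rate $1/2$ is achievable. We
shall show that no schedule gives all users a rate of $3/J$ or more,
which implies $\Gsym\geq J/6$.

Fix a slot of a schedule. Let $p_{v,j}$ be the power of $X_{v,j}$ in this
slot, let $d_{v,j}$ be the rate \eqref{eq:mmse} of the user, and put
$c_v=\sum_jp_{v,j}$. The subtree of a node $w$ consists of $w$ and its
descendants. We write $v\prec w$ if $v$ is a proper descendant of $w$.
Define
\begin{equation}
 \gamma_w:=\max_{\vec{f}}\frac{f_w^2}
 {\|\vec{f}\|^2+\sum_{v\prec w}c_v(\vec{f}^T\vec{h}_v)^2},
 \label{eq:gamma}
\end{equation}
where $\vec{f}\neq\vec{0}$ is supported on the subtree of $w$. Clearly
$\gamma_w\leq1$. If only such filters were allowed, user $(w,j)$ would
have the rate
\[
 \phi_{w,j}:=\frac12\log
 \frac{1+c_w\gamma_w}{1+(c_w-p_{w,j})\gamma_w}.
\]

{\em Step 1: Other filters add little on average.} Fix a family
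$\mathcal{F}$. Delete all users outside the subtrees of its members, which
can only raise the rates of the users in $\mathcal{F}$. Let
\[
 \mat{M}:=\mat{I}+\sum_{w\in\mathcal{F}}\sum_{v\prec w}
 c_v\vec{h}_v\vec{h}_v^T,\qquad
 \hat\gamma_w:=\vec{h}_w^T\Big(\mat{M}+
 \sum_{w'\in\mathcal{F}\setminus\{w\}}
 c_{w'}\vec{h}_{w'}\vec{h}_{w'}^T\Big)^{-1}\vec{h}_w .
\]
The number $\hat\gamma_w$ is the largest SINR per unit power that node $w$
can obtain with an unrestricted filter. For a filter supported on the
subtree of $w$, this SINR is the ratio in \eqref{eq:gamma}. So
$\hat\gamma_w\geq\gamma_w$, and
\begin{equation}
 d_{w,j}\leq\frac12\log
 \frac{1+c_w\hat\gamma_w}{1+(c_w-p_{w,j})\hat\gamma_w}
 \leq\phi_{w,j}+\delta_w,\quad\text{where }
 \delta_w:=\frac12\log\frac{1+c_w\hat\gamma_w}{1+c_w\gamma_w}.
 \label{eq:local}
\end{equation}

Let $\mat{R}$ be the matrix with entries
$\vec{h}_w^T\mat{M}^{-1}\vec{h}_{w'}$ for $w,w'\in\mathcal{F}$. All the
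vectors involved are supported on $U\cup E$, where $U$ is the union of the
subtrees of the members of $\mathcal{F}$, and $E$ is the set of their
common ancestors. On these coordinates, block inversion shows that
$\mat{M}^{-1}$ is the sum of $(\mat{M}_{UU})^{-1}$, padded with zeros, and
a positive semidefinite matrix of rank $|E|<H$. The matrix
$\mat{M}_{UU}$ is block diagonal with one block for each subtree, and the
restriction of $\vec{h}_w$ to $U$ is $\vec{e}_w$. Hence
\[
 \mat{R}=\operatorname{diag}(\gamma_w)+\Psi,
\]
where $\Psi$ is positive semidefinite of rank less than $H$, and
$\Psi_{ww}\leq R_{ww}\leq e^{23J}$.

Let $\mat{C}=\operatorname{diag}(c_w)$. Regard each member of
$\mathcal{F}$ as one user in a MAC with noise covariance $\mat{M}$. The sum
of the linear rates in this MAC is at most its sum capacity, so
\begin{align*}
 \sum_{w\in\mathcal{F}}\log(1+c_w\hat\gamma_w)
 &\leq\log|\mat{I}+\mat{C}^{1/2}\mat{R}\mat{C}^{1/2}|\\
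 &=\sum_{w\in\mathcal{F}}\log(1+c_w\gamma_w)
 +\log|\mat{I}+\tilde{\mat{C}}^{1/2}\Psi\tilde{\mat{C}}^{1/2}|,
\end{align*}
where $\tilde{\mat{C}}=\operatorname{diag}(c_w/(1+c_w\gamma_w))$. The
matrix $\tilde{\mat{C}}^{1/2}\Psi\tilde{\mat{C}}^{1/2}$ has rank less than
$H$ and trace at most $e^{23J}\sum_{w\in\mathcal{F}}c_w$. Average over the
slots. Since $\E c_w\leq e^J$, Jensen's inequality gives
\begin{equation}
 \frac1D\sum_{w\in\mathcal{F}}\E\,\delta_w\leq
 \frac H{2D}\log(1+De^{24J})\leq J^{-2}.
 \label{eq:delta}
\end{equation}

{\em Step 2: Active siblings jam their ancestors.} In a given slot, call a
node $v$ {\em loud} if $c_v\geq J^{-2}$. Call a family {\em jamming} if
it has at least $H$ loud members. Call $w$ {\em blocked} if some jamming
family consists of proper descendants of $w$.

Suppose that $w$ is on level $k_0$ and is blocked by a family on level
$k$. Let $S$ be a set of $H$ loud members of that family. They have the
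same ancestors $v_{k_0}=w,\ldots,v_{k-1}$. For $\vec{f}$ supported on the
subtree of $w$, and $v\in S$,
\[
 \vec{f}^T\vec{h}_v=f_v+Q\,t_v^{k_0}\pi(t_v),\qquad\text{where }
 \pi(t):=\sum_{l=k_0}^{k-1}f_{v_l}t^{l-k_0}.
\]
For real $a,z$ and $c\geq J^{-2}$, we have
$a^2+c(a+z)^2\geq cz^2/(1+c)\geq z^2/(2J^2)$. The denominator in
\eqref{eq:gamma} is therefore at least
\[
 \frac{Q^2}{2J^2}\sum_{v\in S}\pi(t_v)^2 .
\]
The polynomial $\pi$ has degree less than $H$. By Lagrange interpolation,
\[
 f_w=\pi(0)=\sum_{v\in S}\pi(t_v)
 \prod_{v'\in S\setminus\{v\}}\frac{t_{v'}}{t_{v'}-t_v}.
\]
Each product has absolute value at most $D^H$. By the Cauchy--Schwarz
inequality, $f_w^2\leq HD^{2H}\sum_{v\in S}\pi(t_v)^2$. We conclude that a
blocked node satisfies
\begin{equation}
 \gamma_w\leq\frac{2J^2HD^{2H}}{Q^2}\leq2J^3e^{-2J}\leq J^{-2}e^{-J}.
 \label{eq:blocked}
\end{equation}

{\em Step 3: Few nodes are served at a time.} Call a node {\em live} if it
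is loud and not blocked. Choose a random node $w$, independently of the
slot, by picking a uniform path from the root to a leaf and then a uniform
level on it.

Fix the slot. A family that is not jamming has fewer than $H$ loud
members. So the probability that $w$ is live and belongs to such a family
is at most $H/D$. Every proper ancestor of a member of a jamming family is
blocked. Hence a path contains at most one live node whose family is
jamming, and $w$ is such a node with probability at most $1/H$. In total,
\begin{equation}
 \Pr(w\text{ is live})\leq H/D+1/H\leq2/H. \label{eq:live}
\end{equation}

{\em Step 4: Averaging.} We always have
$\phi_{w,j}\leq p_{w,j}\gamma_w$. This is at most $J^{-2}$ if $w$ is not
loud, and at most $p_{w,j}J^{-2}e^{-J}$ if $w$ is blocked, by
\eqref{eq:blocked}. Let $\sigma_j=p_{w,j}/c_w$ if $w$ is live, and
$\sigma_j=0$ otherwise. The rate $\phi_{w,j}$ is nondecreasing in
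$\gamma_w$, and $\gamma_w\leq1$. For a live node, \eqref{eq:tin} thus
gives $\phi_{w,j}\leq\psi(\sigma_j,p_{w,j})$. By \eqref{eq:local}, in all
cases
\[
 d_{w,j}\leq\psi(\sigma_j,p_{w,j})+J^{-2}+p_{w,j}J^{-2}e^{-J}+\delta_w .
\]
Take the expectation over the slot and over $w$, and let
$\tau_j=\E\sigma_j$. Using $\E p_{w,j}\leq e^j$, the concavity of $\psi$,
\eqref{eq:delta} and \eqref{eq:live}, we obtain
\[
 \E\,d_{w,j}\leq\psi(\tau_j,e^j)+3J^{-2},\qquad
 \sum_{j=1}^J\tau_j\leq\frac2H .
\]
If every user had a rate of at least $3/J$, then
$\psi(\tau_j,e^j)\geq5/(2J)$ for all $j$. Lemma~\ref{lemma:harmonic} with
$x=J/5$ would give
\[
 \frac{2J}{5H}\geq\log J-\log(1+\log J)-6 .
\]
The left side is $(2/5+o(1))\log J$, so this is impossible for large $J$.
\end{proof}

\end{document}
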